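# Optimal learning of quantum Hamiltonians from weakly perturbed ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning the coefficients of a low-intersection Hamiltonian $H$ on $N$ qubits from equilibrium states. Haah, Kothari, and Tang showed that this can require $e^{\Omega(\beta)}$ copies of the Gibbs state at inverse temperature $\beta$. From ground states it is impossible in general.

We show that this obstruction disappears when a known, random, static perturbation of arbitrarily small local strength $\gamma$ is added to $H$. For every $H$ and every unknown $\beta\in[1,\infty]$, all coefficients can be learned to error $\varepsilon$ from $S=O(\log N/(\gamma\varepsilon)^2)$ copies in time $O(SN)$. No spectral gap, decay of correlations, or genericity of $H$ is assumed. We prove a matching lower bound at low temperature. Even a single perturbed ground state suffices, at the cost of an arbitrarily small power of $N/\gamma$ in the number of copies.

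In the appendices, we show that the same linear equations learn $H$ from arbitrary states of small excess energy density, and learn every $k$-local Hamiltonian, sparse or not, in polynomial time.

## 1 Introduction

This paper is about recovering the Hamiltonian of a very cold quantum system from its equilibrium states. At any fixed temperature this problem is now well understood. But every general algorithm pays a factor exponential in the inverse temperature, and has to. We show that a small amount of static control removes that factor.

**Motivation.** Many systems one would like to characterize, such as ordered magnets, topological phases, and annealers, operate near their ground states. There the state loses information about the Hamiltonian. All the Hamiltonians $\lambda Z$ with $\lambda>0$ have the same ground state, and their Gibbs states differ only through exponentially rare excitations.

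For one spin there is a familiar remedy. A known weak field $\gamma X$ tilts the spin by the angle $\arctan(\gamma/\lambda)$, which reveals $\lambda$. We ask whether such a remedy works for every interacting system. Perturbation theory cannot answer this, since the perturbation is extensive and the system may be gapless, glassy, or critical.

**Problem statement.** As in Haah, Kothari, and Tang [HKT21], we are given distinct non-identity Pauli operators $E_1,\dots,E_M$ on $N$ qubits. Write $H_x=\sum_a x_aE_a$. The unknown Hamiltonian is $H=H_\lambda$ with $\lambda\in[-1,1]^M$. Each term acts on at most $k$ qubits, and each qubit is acted on by between $1$ and $d$ terms. We call $H$ *low-intersection* if $k$ and $d$ are constants. No geometry is assumed.

A *background* of strength $\gamma\in(0,1]$ is a known operator
$$V=\sum_{P\in\mathcal P}v_PP,\qquad |v_P|\le\gamma .$$
Here $\mathcal P$ is a set of Pauli operators chosen from the list of terms alone, and it is low-intersection whenever $H$ is. In a *random* background the $v_P$ are independent and uniform on $[-\gamma,\gamma]$. The learner receives copies of the Gibbs state of $H+V$ at inverse temperature $\beta$, where $\beta=\infty$ means a ground state. It has no access to time evolution.

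**Prior work.** Without a background, polynomial sample complexity was first proved in [AAKS21], and optimal sample and time complexity at high temperature in [HKT21]. Polynomial time at every fixed temperature is due to [BLMT24], and near-optimal dependence on $N$ and $\varepsilon$ on lattices to [CAN25]. Recent work treats unknown interaction graphs [Ber26] and metastable states [WYC26]. For lattices and known $\beta\ge1$, Yang [Yan26] obtains sample complexity $\tilde O(e^{O(\beta)}\varepsilon^{-2}\log(N/\delta))$.

This line of work has essentially reached the lower bound
$$\Omega\Big(\frac{e^{\beta}}{\beta^2\varepsilon^2}\log\frac N\delta\Big)\tag{1}$$
of [HKT21]. A remark there shows that switching among several low temperatures does not help, and [Far26] gives instance-dependent exponential bounds. Our starting point is to ask what else must be varied to escape (1).

A second line of work recovers $H$, up to scale, from linear equations satisfied by eigenstates and steady states [QR19, BAL19]. Evans, Harper, and Flammia [EHF19] added well-characterized control fields to this method and found numerically that they help greatly. Their sample bound, however, assumes a spectral gap for the matrix of the linear system. They point out that no known argument stops this gap from being exponentially small in $N$.

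**Our results.** Throughout, $\varepsilon,\delta\in(0,1/2]$. Failure probabilities are over the backgrounds and the measurement outcomes, while $H$ is worst-case.

**Theorem 1.1 (Algorithm).** *Let $H$ be a low-intersection Hamiltonian, and let $\beta\in[1,\infty]$ be unknown. The coefficients of $H$ can be learned to $\ell_\infty$ error $\varepsilon$, with failure probability $\delta$, in either of the following ways.*

*(a) Using $O(\log(N/\delta))$ random backgrounds of strength $\gamma$, and*
$$O\Big(\frac1{\gamma^2\varepsilon^2}\log\frac N\delta\Big)$$
*copies in total. Each background term acts within the union of the supports of two overlapping terms of $H$.*

*(b) For any fixed $\xi>0$ and $N$ above a constant, using a single random background of strength $\gamma$, and $O\big((N/\gamma\delta)^{\xi}/(\gamma\varepsilon)^2\big)$ copies of the one resulting state. The background terms have constant weight, depending on $\xi$.*

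*Both algorithms make nonadaptive single-qubit measurements and run in time $O(SN)$, where $S$ is the number of copies.*

Part (a) is the high-temperature bound of [HKT21] with $\gamma$ in place of $\beta$, and it holds down to zero temperature. The next theorem shows that it is optimal for small $\gamma$ once $\beta\ge4\log(1/\gamma)$.

**Theorem 1.2 (Lower bound).** *Take the terms $Z_1,\dots,Z_N$, and partition the qubits into blocks of size at most a constant $w$, with $N\ge16w$. Let the learner know $\beta\in[1,\infty]$, make joint measurements, and adaptively choose backgrounds $\sum_jV_j$, where $V_j$ acts on block $j$ and $\|V_j\|\le\gamma\le1/8$. For $\varepsilon$ below a constant, learning to $\ell_\infty$ error $\varepsilon$ with failure probability $\delta$ requires*
$$\Omega\Big(\frac{1}{(\gamma^2+e^{-\beta/2})\,\varepsilon^2}\log\frac N\delta\Big)$$
*copies. If the backgrounds must be diagonal, the term $\gamma^2$ can be deleted.*

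Exact ground states can be hard to prepare. It turns out that equilibrium is not needed: low energy is enough.

**Theorem 1.3 (Low-energy states).** *Let $H$ be low-intersection and draw $V$ as in Theorem 1.1(a). Suppose a device supplies copies of an arbitrary state $\sigma_V$, depending measurably on $V$, whose energy exceeds the ground energy of $H+V$ by at most $\eta N$ on average over $V$. From $O((\gamma\varepsilon)^{-6})$ copies, one can compute in polynomial time an estimate with*
$$\frac1M\,\mathbb E\|\hat\lambda-\lambda\|_2^2\le O(\eta/\gamma^2)+\varepsilon^2 .$$
*The same holds with free energy at any $\beta\ge1$ in place of energy.*

Finally, if we accept a worse power of $\gamma$, the background need not extend beyond the original supports, and the degree can be arbitrary.

**Theorem 1.4 (Arbitrary degree).** *Fix $k$, let $d$ be arbitrary, and let $\beta\in[1,\infty]$ be unknown. Using random backgrounds whose terms each act within the support of one term of $H$, we can learn $H$ to $\ell_\infty$ error $\varepsilon$, with failure probability $\delta$, from $\mathrm{poly}(d/\gamma)\,\varepsilon^{-2}\log(N/\delta)$ copies in polynomial time.*

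We may take all Pauli operators of weight at most $k$ as the terms. Thus every $k$-local Hamiltonian with bounded coefficients can be learned from ground states in polynomial time, with no knowledge of its structure and with $\|V\|$ below any given inverse polynomial.

**High-level overview of techniques.** The state commutes with $H+V$, so $\langle i[H_x+V,B]\rangle=0$ at $x=\lambda$ for every operator $B$. These are the linear equations of [BAL19, EHF19]. Our contribution is to prove that they determine $\lambda$ stably. A wrong candidate $x$ has residuals $\langle D_B\rangle$, where $D_B=i[H_{x-\lambda},B]$. We show in three steps that these cannot all be small.

First, as $B$ ranges over the Pauli operators on a suitable small set of qubits, the operators $D_B$ obey an uncertainty relation: they have large average variance in *every* state. Second, in an equilibrium state of a local Hamiltonian, large variance forces large static susceptibility, uniformly in $\beta\ge1$. Third, we choose $\mathcal P$ so that its span contains the $D_B$. The residuals are then derivatives of the free energy with respect to the background, and the susceptibilities are its curvatures. A strongly curved concave function has a small gradient only on a small set.

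**Comparison with previous quantum algorithms.** The arguments of [AAKS21, HKT21] use curvature in the direction $H_{x-\lambda}$ itself, which can vanish at zero temperature. We use curvature in the commutator directions, where it cannot. Compared with [EHF19], we replace the assumed gap by a theorem. Paul, Schuster, and Alicea [PSA26] learn at low temperature from dynamical correlation functions, using either a strong polarizing field or a nondegeneracy assumption. They observe that weak perturbations can help in an example, and ask for zero-temperature guarantees for broad families. We know of no earlier guarantee, with weak perturbations and static measurements, that covers all low-intersection Hamiltonians at zero temperature.

**Comparison with previous classical algorithms.** Markov random fields face a lower bound like (1) [SW12]. By the last sentence of Theorem 1.2, weak classical perturbations do not remove it. The exponential saving here comes from noncommutativity, even when the Hamiltonian being learned is classical.

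## 2 Preliminaries

### 2.1 Notations and conventions

A Pauli operator is a tensor product of $I,X,Y,Z$. We write $|a|$ for the size of $\operatorname{Supp}(E_a)$. Except in Appendix B, $H$ is low-intersection, so $M=\Theta(N)$.

**Definition 2.1 (Patches).** A *patch system* assigns to each term a set of $O(1)$ qubits $\Lambda_a\supseteq\operatorname{Supp}(E_a)$, with each qubit in $O(1)$ patches. Given one, we let

- $\mathcal B_a$ be the set of non-identity Pauli operators supported in $\Lambda_a$;
- $\Gamma_a$ be the set of terms whose support meets $\Lambda_a$;
- $\mathcal P$ be the set of Pauli operators proportional to a nonzero commutator $[E_b,B]$ with $B\in\bigcup_a\mathcal B_a$.

The *minimal* system has $\Lambda_a=\operatorname{Supp}(E_a)$. A system has *width* $w$ if every patch has exactly $w$ qubits. One exists for $k\le w\le N$: order the qubits cyclically and pad each support with the qubits following its first element. On a lattice one may pad with nearby qubits instead.

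The set $\mathcal P$ is low-intersection, and its real span contains $i[H_\kappa,B]$ for all $\kappa\in\mathbb R^M$ and $B\in\mathcal B_a$. The positive constants $c,C$ depend only on $k$, $d$, and the constants of the patch system. They may change from line to line.

**Definition 2.2 (Equilibrium state).** For $\beta<\infty$, $\langle\cdot\rangle_V$ denotes expectation in the state proportional to $e^{-\beta(H+V)}$. For $\beta=\infty$, it denotes expectation in any state supported on the ground space of $H+V$.

The choice of ground state will not matter. The ground energy is concave in $v$, so it is differentiable almost everywhere, and $(\langle P\rangle_V)_{P\in\mathcal P}$ is a supergradient. Hence, for almost every $v$, all ground states give the same expectations on $\mathcal P$, and these are the limits of the Gibbs expectations as $\beta\to\infty$.

### 2.2 Time complexity

Arithmetic operations, random draws, and single-qubit measurements have unit cost. As in earlier work, preparing the copies is not charged to the learner.

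### 2.3 Free energy and susceptibility

For a Hermitian operator $G$, the free energy is
$$F(G)=-\beta^{-1}\log\operatorname{Tr}e^{-\beta G}=\min_\sigma\big(\operatorname{Tr}\sigma G+\beta^{-1}\operatorname{Tr}\sigma\log\sigma\big),\tag{2}$$
where the minimum is over states. It is concave in $G$. At $\beta=\infty$ we define it by its limit, the ground energy.

For $\beta<\infty$, the derivative of $F$ in a Hermitian direction $D$ is the Gibbs expectation $\langle D\rangle$. Minus its Hessian is the *susceptibility* $\chi(D,D')$, a positive semidefinite form. Let $e_j$ be the eigenvalues of $G$, let $p_j$ be the Gibbs weights, and put $\tilde D=D-\langle D\rangle$. In the eigenbasis,
$$\chi(D,D)=\sum_{j,l}|\tilde D_{jl}|^2g_{jl},\qquad g_{jl}=\frac{p_l-p_j}{e_j-e_l}\ge0,$$
with $g_{jl}=\beta p_j$ if $e_j=e_l$. The following is a form of a classical inequality [Har67, DLS78].

**Lemma 2.3.** *If $\operatorname{Var}(D)\ge u$ and $\|[D,[G,D]]\|\le L$, then $\chi(D,D)\ge\min(\beta u/2,\;u^2/L)$.*

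*Proof.* Put $\omega_{jl}=e_j-e_l$. Since $y\coth y\le1+|y|$,
$$\frac{p_j+p_l}2=g_{jl}\,\frac{\omega_{jl}}2\coth\frac{\beta\omega_{jl}}2\le g_{jl}\Big(\frac1\beta+\frac{|\omega_{jl}|}2\Big).$$
Multiply by $|\tilde D_{jl}|^2$ and sum. We have $\sum|\tilde D_{jl}|^2g_{jl}\omega_{jl}^2=\langle[D,[G,D]]\rangle\le L$. So Cauchy–Schwarz gives $u\le\chi/\beta+\frac12\sqrt{\chi L}$, where $\chi=\chi(D,D)$. One of the two summands is at least $u/2$. ∎

We also use a standard consequence of Vapnik–Chervonenkis theory.

**Lemma 2.4 ([VC71, BEHW89]).** *Draw $T\ge C_0(nr\log(2r)+\log(1/\delta))$ independent points from a distribution on $\mathbb R^n$, where $C_0$ is an absolute constant. With probability at least $1-\delta$, every intersection of $r$ open half-spaces that has probability at most $1/4$ contains at most $T/2$ of the points.*

## 3 Anticoncentration of expectation values

Put $\theta=8d$ and define the weighted norm $\|\kappa\|_*=\max_b\theta^{|b|}|\kappa_b|$. Call $\kappa$ *$a$-dominant* if $\kappa_a\ne0$ and
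$$\theta^{|b|}|\kappa_b|\le4\,\theta^{|a|}|\kappa_a|\quad\text{for all }b\in\Gamma_a .$$
Every nonzero vector is $a$-dominant for an index $a$ that attains its weighted norm.

This section proves the following estimate, which is all that Section 4 needs from it.

**Theorem 3.1.** *Fix $\lambda\in[-1,1]^M$, $\beta\in[1,\infty]$, a term $a$, and an $a$-dominant $\kappa$. Let $w=|\Lambda_a|$ and $p=\lceil c_02^w/w^2\rceil$, where $c_0=(5120\,d^2\theta^{2k})^{-1}$. For a random background of strength $\gamma$ and every $s>0$,*
$$\Pr\Big[\max_{B\in\mathcal B_a}\big|\langle i[H_\kappa,B]\rangle_V\big|<s\gamma|\kappa_a|\Big]\le Cs^p .$$
*The constant does not depend on $N,\lambda,\kappa,\beta$, or $\gamma$.*

**Overview of the proof.** Section 3.1 finds $p$ directions of large variance, in any state. Lemma 2.3 turns them into directions of large curvature. Section 3.2 gains a factor $s$ from each such direction. The exponential growth of $p$ with $w$ is what will allow a single background.

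### 3.1 An uncertainty relation for commutators

Let $\Lambda$ be a nonempty set of qubits. Any Hermitian $K$ can be written as $\sum_QQ\otimes K_Q$, where $Q$ ranges over the Pauli operators on $\Lambda$ and the $K_Q$ are Hermitian operators on the other qubits. Put $D_B=i[K,B]$.

**Lemma 3.2.** *In every state, for $B$ uniform among the non-identity Pauli operators on $\Lambda$,*
$$\mathbb E_B\operatorname{Var}(D_B)\ge\frac15\sum_{Q\ne I}\langle K_Q^2\rangle .$$

*Proof.* We first bound the second moments. Since $D_B=i(K-BKB)B$,
$$D_B^2=D_BD_B^\dagger=(K-BKB)^2=4\Big(\sum_{Q:\,QB=-BQ}Q\otimes K_Q\Big)^2 .$$
A uniformly random Pauli operator on $\Lambda$, with the identity allowed, anticommutes with a given $Q\ne I$ with probability $1/2$. It anticommutes with two distinct such operators with probability $1/4$. Hence
$$4^{-|\Lambda|}\sum_BD_B^2=\Big(\sum_{Q\ne I}Q\otimes K_Q\Big)^2+\sum_{Q\ne I}I\otimes K_Q^2 .$$
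As $D_I=0$, this gives $\mathbb E_B\langle D_B^2\rangle\ge\sum_{Q\ne I}\langle K_Q^2\rangle$.

Next we bound the means. If $B_1$ and $B_2$ anticommute, then $[B_1,B_2]=\pm2iB$ for a non-identity Pauli operator $B$. The Jacobi identity gives
$$\pm2iD_B=[D_{B_1},B_2]+[B_1,D_{B_2}].$$
Subtracting a scalar from $D_{B_j}$ does not change these commutators, so Cauchy–Schwarz yields
$$|\langle D_B\rangle|\le\sqrt{\operatorname{Var}D_{B_1}}+\sqrt{\operatorname{Var}D_{B_2}} .$$
For a uniformly random anticommuting pair, each of $B_1,B_2,B$ is uniform among the non-identity Pauli operators. Squaring and averaging gives $\mathbb E_B\langle D_B\rangle^2\le4\,\mathbb E_B\operatorname{Var}D_B$. Therefore $\mathbb E_B\langle D_B^2\rangle\le5\,\mathbb E_B\operatorname{Var}D_B$. ∎

We apply this with $K=H_\kappa$ and $\Lambda=\Lambda_a$. Write $b\succ a$ if $b\ne a$ and the restriction of $E_b$ to $\Lambda_a$ is $E_a$. There are fewer than $d$ such $b$, and each has $|b|>|a|$. The operator $K_{E_a}$ is $\kappa_aI$ plus an operator of norm at most $\sum_{b\succ a}|\kappa_b|$. So in every state,
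$$\mathbb E_{B\in\mathcal B_a}\operatorname{Var}(D_B)\ge\frac{\nu_a^2}5,\qquad\text{where }\ \nu_a=\max\Big(0,\;|\kappa_a|-\sum_{b\succ a}|\kappa_b|\Big).\tag{3}$$

**Proposition 3.3.** *Let $\kappa$ be $a$-dominant with $\kappa_a=1$. In every state, there is a $p$-dimensional subspace of $\mathbb R^{\mathcal B_a}$ on which $\operatorname{Var}(\sum_Bx_BD_B)\ge\|x\|_2^2/40$.*

*Proof.* Dominance gives $|\kappa_b|\le4/\theta=1/(2d)$ for $b\succ a$, so $\nu_a\ge1/2$. By (3), the quadratic form $\Sigma(x)=\operatorname{Var}(\sum_Bx_BD_B)$ has trace at least $(4^w-1)/20$.

Only terms in $\Gamma_a$ contribute to $D_B$. There are at most $dw$ of them, each with $|\kappa_b|\le4\theta^k$. Also $\|\sum_Bx_BB\|^2\le2^w\|x\|_2^2$, by comparison with the Frobenius norm on $\Lambda_a$. So every eigenvalue of $\Sigma$ is at most $64d^2w^2\theta^{2k}2^w$.

The eigenvalues below $1/40$ contribute at most $(4^w-1)/40$ to the trace. The number of remaining eigenvalues is therefore at least
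$$\frac{(4^w-1)/40}{64d^2w^2\theta^{2k}2^w}\ge\frac{c_02^w}{w^2}.\qquad∎$$

### 3.2 Curvature makes small gradients unlikely

The next lemma uses the change of variables behind Alexandrov's maximum principle, in the role that the Wegner estimate [Weg81] plays for random operators. It holds for any set $\mathcal P$.

**Lemma 3.4.** *Let $\beta<\infty$ and let $D_1,\dots,D_p$ lie in the real span of $\mathcal P$. Let $\ell>0$ be the sum of the absolute values of all their Pauli coefficients. Let $\mathcal X(v)$ be the matrix $(\chi(D_i,D_j))_{i,j}$ evaluated at $H+V$. For $t,z>0$,*
$$\Pr\Big[\det\mathcal X(v)\ge z\ \text{ and }\ \max_i|\langle D_i\rangle_V|<t\Big]\le\frac ez\Big(\frac{\ell t}{\gamma}\Big)^p .$$

*Proof.* Let $\mathcal E\subseteq[-\gamma,\gamma]^{\mathcal P}$ be the event. For $x\in\mathbb R^p$, let $Lx\in\mathbb R^{\mathcal P}$ be the coefficient vector of $\sum_ix_iD_i$. Fix $u\in\mathbb R^{\mathcal P}$ and consider the smooth concave function
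$$f(x)=F\Big(H+\sum_Pu_PP+\sum_ix_iD_i\Big).$$
Its gradient is $(\langle D_i\rangle)_i$, and its Hessian is $-\mathcal X(u+Lx)$.

The gradient is injective on the set where the Hessian is nonsingular. Indeed, if it agrees at two distinct points, then $f$ is affine on the segment between them, and the Hessian is singular there. On the set $\{x:u+Lx\in\mathcal E\}$, the gradient has Jacobian at least $z$ in absolute value and takes values in $(-t,t)^p$. So
$$\operatorname{vol}\{x:u+Lx\in\mathcal E\}\le(2t)^p/z.\tag{4}$$

Now put $h=\gamma/\ell$ and $\ell_P=\sum_i|L_{Pi}|$, so that $\sum_P\ell_P=\ell$. If $x\in[-h,h]^p$ and $u+Lx\in\mathcal E$, then $|u_P|\le\gamma(1+\ell_P/\ell)$ for all $P$. These $u$ form a box of volume at most $e(2\gamma)^{|\mathcal P|}$. By Fubini's theorem and (4),
$$(2h)^p\operatorname{vol}(\mathcal E)=\int_{[-h,h]^p}\int_{\mathbb R^{\mathcal P}}\mathbf 1[u+Lx\in\mathcal E]\,du\,dx\le e(2\gamma)^{|\mathcal P|}\,\frac{(2t)^p}z .$$
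Divide by $(2h)^p(2\gamma)^{|\mathcal P|}$. ∎

### 3.3 Proof of Theorem 3.1

Rescale so that $\kappa_a=1$, and first let $\beta<\infty$. Fix any background of strength $\gamma$. For a unit vector $x$, the operator $D=\sum_Bx_BD_B$ has norm $O(1)$ and acts on $O(1)$ qubits. Hence $\|[D,[H+V,D]]\|\le C$.

By Proposition 3.3 and Lemma 2.3, the positive semidefinite matrix $(\chi(D_B,D_{B'}))_{B,B'\in\mathcal B_a}$ has $p$ eigenvalues that are at least $c$. The sum of its $p\times p$ principal minors is the $p$-th elementary symmetric polynomial of its eigenvalues. So one of these minors is at least a constant $z>0$.

Which minor is large may depend on the background, but there are only $O(1)$ choices. Apply Lemma 3.4 to each, with $t=s\gamma$ and $\ell=O(1)$, and add the bounds. This gives $Cs^p$, uniformly in $1\le\beta<\infty$.

For $\beta=\infty$, the expectations are almost surely the limits of those at finite $\beta$. The event is defined by a strict inequality, so Fatou's lemma gives the same bound. ∎

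## 4 Learning algorithm

The algorithm has two stages. It estimates the coefficients of the stationarity equations, and then solves the equations through a sequence of constant-size least-squares problems.

### 4.1 Definitions and a sample complexity upper bound

Given backgrounds $V_1,\dots,V_T$, define the residuals and the local losses
$$r_{t,B}(x)=\langle i[H_x+V_t,B]\rangle_{V_t},\qquad \mathcal L_a(x)=\Big(\frac1T\sum_{t=1}^T\sum_{B\in\mathcal B_a}r_{t,B}(x)^2\Big)^{1/2}.$$
The loss $\mathcal L_a$ depends only on the coordinates of $x$ in $\Gamma_a$. Since the $t$-th state commutes with $H+V_t$,
$$r_{t,B}(x)=\langle i[H_{x-\lambda},B]\rangle_{V_t},\qquad\text{and so }\ \mathcal L_a(\lambda)=0.\tag{5}$$

**Lemma 4.1.** *From $S/T$ copies for each background, we can compute in time $O(SN)$ affine functions $\hat r_{t,B}$ whose losses $\hat{\mathcal L}_a$ have the following property. With probability at least $1-\delta/2$, for all $a$ and all $x\in[-1,1]^M$,*
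$$|\hat{\mathcal L}_a(x)-\mathcal L_a(x)|\le\tau:=C\sqrt{\frac{T+\log(N/\delta)}S}.$$

*Proof.* Each residual is a combination of $O(1)$ expectations of constant-weight Pauli operators, with known coefficients of size $O(1)$. In total, $O(N)$ Pauli operators $Q$ occur.

Measure every qubit in an independent, uniformly random Pauli basis, as in [EHF19, HKP20]. For $Q$ of weight $j$, record $3^j$ times the product of the outcomes on its support if the bases match $Q$, and record $0$ otherwise. This is a bounded unbiased estimate of $\langle Q\rangle$. Define $\hat r_{t,B}$ using the sample means.

Let $\Delta_{t,Q}$ be the error of the sample mean. Hoeffding's inequality gives $\mathbb E\exp(c(S/T)\Delta_{t,Q}^2)\le2$. Given the backgrounds, the errors for different $t$ are independent. By Markov's inequality,
$$\Pr\Big[\frac1T\sum_t\Delta_{t,Q}^2>\frac{T+u}{cS}\Big]\le2^Te^{-T-u}\le e^{-u}.$$
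Take $u=C\log(N/\delta)$, apply a union bound over $Q$, and use the triangle inequality. ∎

Call the backgrounds *$\mu$-good* if, for every $a$,
$$\mathcal L_a(x)\ge\mu\,|x_a-\lambda_a|\quad\text{whenever }x-\lambda\text{ is }a\text{-dominant.}$$

**Proposition 4.2.** *Each of the following holds with probability at least $1-\delta/2$.*

*(a) For the minimal patch system, $T=\lceil C\log(N/\delta)\rceil$ independent random backgrounds are $c\gamma$-good.*

*(b) For a patch system of large enough constant width $w=w(k,d,\xi)$, a single random background is $c\gamma(\gamma\delta/N)^{\xi/4}$-good.*

*Proof.* Fix $a$, and let $A_t$ be the matrix with entries $\langle i[E_b,B]\rangle_{V_t}$, for $B\in\mathcal B_a$ and $b\in\Gamma_a$. Let $\mathcal K\subset\mathbb R^{\Gamma_a}$ be the set of $a$-dominant vectors with $\kappa_a=1$. By (5) and homogeneity, it suffices to bound $A_t\kappa$ from below for all $\kappa\in\mathcal K$ at once.

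(a) Since $p\ge1$, Theorem 3.1 gives a constant $s>0$ such that $\Pr[\|A_t\kappa\|_\infty<s\gamma]\le1/4$ for each $\kappa\in\mathcal K$. The set $\{A:\|A\kappa\|_\infty<s\gamma\}$ is an intersection of $O(1)$ open half-spaces in a space of dimension $O(1)$. By Lemma 2.4, with probability at least $1-\delta/(2M)$, every $\kappa\in\mathcal K$ has $\|A_t\kappa\|_\infty\ge s\gamma$ for at least half of the indices $t$. A union bound over $a$ gives $\mu=s\gamma/\sqrt2$.

(b) Put $n=dw$ and let $s\le1$. The set $\mathcal K$ is a box of dimension at most $n$ with sides $O(1)$. The map $\kappa\mapsto\|A_1\kappa\|_\infty$ is $2n$-Lipschitz in the $\ell_\infty$ norm. Take a net in $\mathcal K$ of mesh $s\gamma/(4n)$, with at most $(C/s\gamma)^n$ points, and apply Theorem 3.1 to each point and each $a$. The background is $(s\gamma/2)$-good except with probability
$$CN\gamma^{-n}s^{p-n}.$$
Since $p$ grows exponentially with $w$, we can choose $w$ so that $p-n\ge4n/\xi$. Then $s=c(\gamma\delta/N)^{\xi/4}$ makes this probability at most $\delta/2$. ∎

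### 4.2 Time complexity and analysis of the local iteration

A single local problem controls $x_a-\lambda_a$ only when that error is dominant. So we iterate, halving the largest weighted error in each round.

> **Algorithm 1.** Set $y=0$ and $R=\theta^k$. While $R>\varepsilon$:
>
> 1. For each $a$, let $x^{(a)}$ minimize $\hat{\mathcal L}_a$ over the box $\{x\in[-1,1]^{\Gamma_a}:\|x-y|_{\Gamma_a}\|_*\le R\}$.
> 2. Set $y_a\leftarrow x^{(a)}_a$ for all $a$, and set $R\leftarrow R/2$.
>
> Return $y$.

**Theorem 4.3.** *Suppose the backgrounds are $\mu$-good, and the conclusion of Lemma 4.1 holds with $\tau\le\mu\varepsilon/(4\theta^k)$. Then Algorithm 1 returns $y$ with $\|y-\lambda\|_\infty\le\varepsilon$, in time $O(N(T+\log(1/\varepsilon)))$.*

*Proof.* We show that $\|y-\lambda\|_*\le R$ throughout. This is true initially. Suppose it holds at the start of a round. Then $\lambda|_{\Gamma_a}$ is feasible in step 1, so
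$$\mathcal L_a(x^{(a)})\le\hat{\mathcal L}_a(x^{(a)})+\tau\le\hat{\mathcal L}_a(\lambda)+\tau\le2\tau .$$
The vector $\kappa=x^{(a)}-\lambda|_{\Gamma_a}$ has $\|\kappa\|_*\le2R$. If $\theta^{|a|}|\kappa_a|>R/2$, then $\kappa$ is $a$-dominant, and goodness gives
$$\theta^{|a|}|\kappa_a|\le2\theta^k\tau/\mu\le\varepsilon/2<R/2,$$
a contradiction. So the invariant survives the round. At the end, $\|y-\lambda\|_\infty\le\|y-\lambda\|_*\le\varepsilon$.

Each $\hat{\mathcal L}_a^2$ is a convex quadratic in $O(1)$ variables, whose coefficients are computed once in time $O(T)$. It can be minimized over a box in $O(1)$ operations by examining the faces. There are $O(\log(1/\varepsilon))$ rounds. ∎

*Proof of Theorem 1.1.* Take $T$ and $\mu$ from the corresponding part of Proposition 4.2. In both cases $T=O(\log(N/\delta))$. By Lemma 4.1, $S=O(\log(N/\delta)/(\mu\varepsilon)^2)$ copies meet the requirement of Theorem 4.3. This is the bound in (a). In (b), it gives the stated bound because $\log(N/\delta)=O((N/\delta)^{\xi/2})$. Processing the measurements dominates the running time. ∎

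**Remark 4.4.** The learner need not know the backgrounds exactly. An error of $c\mu\varepsilon$ in each recorded $v_P$ changes each estimated residual by $O(c\mu\varepsilon)$, which can be absorbed into $\tau$.

## 5 Lower bounds

We prove Theorem 1.2 by bounding the information in one block and then combining the blocks. Constants here depend on $w$. For these terms, Theorem 1.1(a) uses the backgrounds $\sum_i(v_iX_i+v_i'Y_i)$, so the lower bound covers it after rescaling $\gamma$ by $\sqrt2$.

### 5.1 Warmup for a single block

**Lemma 5.1.** *On at most $w$ qubits, let $\rho_y$ be the Gibbs state of $yZ_1+\sum_{i>1}Z_i+V$, where $y\in[1/2,1]$ and $\|V\|\le\gamma\le1/8$. Then*
$$\operatorname{Tr}\sqrt{\rho_y}\sqrt{\rho_{y'}}\ge1-C(y-y')^2(\gamma^2+e^{-\beta/2}).$$
*If $V$ is diagonal, the term $\gamma^2$ can be deleted.*

*Proof.* Without $V$ the spectral gap is at least $1$, so with $V$ it is at least $3/4$. Let $\psi$ be the perturbed ground state, and let $\Pi$ project onto the unperturbed excited states. Applying $\Pi$ to the eigenvalue equation gives $\|\Pi\psi\|\le\gamma/(1-\gamma)$. So $K=I+Z_1$ satisfies $\|K\psi\|\le3\gamma$. If $V$ is diagonal, then $K\psi=0$.

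For $\beta<\infty$, in an eigenbasis in which $\psi$ has index $0$,
$$(\partial_y\sqrt{\rho_y})_{jl}=(K-\langle K\rangle)_{jl}\,\frac{\sqrt{p_j}-\sqrt{p_l}}{e_j-e_l},$$
where the quotient means $-\beta\sqrt{p_j}/2$ if $e_j=e_l$. There are three kinds of entries.

- Those with exactly one index $0$ have total square $O(\|K\psi\|^2)$, by the gap.
- Those with $j,l\ge1$ are $O(\beta e^{-3\beta/8})$, by the mean value theorem.
- The $(0,0)$ entry is $O(\beta(1-p_0))=O(\beta e^{-3\beta/4})$.

So the squared Frobenius norm of $\partial_y\sqrt{\rho_y}$ is $O(\|K\psi\|^2+e^{-\beta/2})$. Integrate in $y$ and use $\operatorname{Tr}\sqrt\rho\sqrt{\rho'}=1-\frac12\|\sqrt\rho-\sqrt{\rho'}\|_F^2$. The case $\beta=\infty$ follows by taking the limit. ∎

### 5.2 Lower bound for $\ell_\infty$ error

There are $n\ge N/w$ blocks. Draw $x\in\{0,1\}^n$ uniformly. Give the first qubit of block $j$ the coefficient $1/2+3\varepsilon x_j$, and give all other qubits the coefficient $1$. A successful learner recovers $x$.

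Let $\zeta=C\varepsilon^2(\gamma^2+e^{-\beta/2})$, which is at most $1/2$ for small $\varepsilon$. For diagonal backgrounds, omit $\gamma^2$. Fix unit vectors $\phi_0,\phi_1$ with inner product $1-\zeta$.

For any allowed background, Lemma 5.1 says that the two possible states of a block have purifications $\Psi_0,\Psi_1$ with real inner product $o\ge1-\zeta$. So there is an isometry $\phi_b\mapsto\Psi_b\otimes g_b$, where $g_0,g_1$ are unit vectors with inner product $(1-\zeta)/o$. It depends on the background but not on $x$. Hence any adaptive learner using $S$ copies can be simulated by a measurement of $\bigotimes_j\phi_{x_j}^{\otimes S}$.

Let $\Phi_b$ project onto $\phi_b^{\otimes S}$, and put $f=(1-\zeta)^S$. As in Helstrom's bound [Hel76], the operator $\Omega=\frac14(\Phi_0+\Phi_1+|\Phi_0-\Phi_1|)$ dominates both $\Phi_0/2$ and $\Phi_1/2$. Its trace is $\frac12(1+\sqrt{1-f^2})\le e^{-f^2/4}$. Then $\Omega^{\otimes n}$ dominates $2^{-n}\bigotimes_j\Phi_{x_j}$ for every $x$, so every measurement succeeds with probability at most $e^{-nf^2/4}$.

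Success probability $1-\delta$ therefore forces $f^2\le8\delta/n$. Since $f^2\ge e^{-4\zeta S}$,
$$S\ge\frac1{4\zeta}\log\frac{N}{8w\delta}.$$
This proves Theorem 1.2. ∎

## 6 Discussion

The exponential cost of learning at low temperature does not survive a weak known perturbation. For every low-intersection Hamiltonian it can be replaced by $1/\gamma^2$, and this is the right rate. We have not optimized the constants, which grow quickly with $k$ and with the patch width.

Two limitations remain. First, the background is an additional resource. Some such resource is necessary by (1), and our results say nothing about typical unperturbed ground states. Second, the proofs need the background to span the commutators $i[H_\kappa,B]$. By Theorem 1.4, a two-body Hamiltonian requires only one- and two-body perturbations on its own edges. We do not know whether weak single-qubit fields always suffice.

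## Appendix A. Learning Hamiltonians from low-energy states

We prove Theorem 1.3 using the minimal patch system. Fix $\beta\in[1,\infty]$. The hypothesis is
$$\mathbb E_V\Big[\operatorname{Tr}\sigma_V(H+V)+\beta^{-1}\operatorname{Tr}\sigma_V\log\sigma_V-F(H+V)\Big]\le\eta N.\tag{6}$$
Write $\sigma_V(O)=\operatorname{Tr}\sigma_VO$. Sums $\sum_{a,B}$ range over all terms $a$ and all $B\in\mathcal B_a$.

### A.1 The equations in a low-energy state

First we check that the true coefficients nearly satisfy the equations.

**Lemma A.1.** $\;\mathbb E_V\sum_{a,B}\sigma_V(i[H+V,B])^2\le C\eta N$.

*Proof.* Split the pairs $(a,B)$ into $O(1)$ classes so that, within a class, the operators $B$ have disjoint supports and no term of $H+V$ meets two of them. Fix a class and put $g_B=\sigma_V(i[H+V,B])$.

Conjugating $\sigma_V$ by $\prod_Be^{i\varphi_BB}$ preserves its entropy and changes its energy by at most $\sum_B(\varphi_Bg_B+C\varphi_B^2)$. The choice $\varphi_B=-g_B/(2C)$ lowers the energy by at least $\sum_Bg_B^2/(4C)$. By (2), this is at most the bracket in (6). Average over $V$ and sum over the classes. ∎

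Next we show that distant candidates violate the equations, however the device chooses its states. For $D_B=i[H_\kappa,B]$, define the quadratic form $\mathcal Q(\kappa)=\mathbb E_V\sum_{a,B}\sigma_V(D_B)^2$.

**Proposition A.2.** *For all $\kappa\in[-2,2]^M$, we have $\gamma^2\|\kappa\|_2^2\le C(\mathcal Q(\kappa)+\eta N)$.*

*Proof.* The randomness of $V$ in the directions $D_B$ lowers the optimal free energy. A state can share in that gain only if it has nonzero expectations in those directions. We make this precise in four steps.

*Choosing terms.* Let $\nu_a$ be as in (3), and put $n_a=2\sum_{b\in\Gamma_a}|\kappa_b|$. Then $\nu_a\le n_a\le4kd$ and $\sum_an_a^2\le C\|\kappa\|_2^2$. For $B\in\mathcal B_a$, the Pauli coefficients of $D_B$ have $\ell_1$ norm at most $n_a$.

Entrywise, $|\kappa|\le\nu+U|\kappa|$, where $U_{ab}=\mathbf 1[b\succ a]$. The matrix $U$ is nonnegative, has bounded row and column sums, and satisfies $U^k=0$. Iterating gives $\|\kappa\|_2\le C\|\nu\|_2$. Discard the terms with $n_a=0$ and set $h_a=\nu_a^4/n_a^2$. Cauchy–Schwarz gives $\sum_ah_a\ge c\|\kappa\|_2^2$.

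Let $J_a\subseteq\mathcal P$ consist of the Pauli operators arising from commutators $[E_b,B]$ with $B\in\mathcal B_a$. Each $J_a$ has size $O(1)$ and meets $O(1)$ others. So there is a set $A$ of terms with disjoint sets $J_a$ and $\sum_{a\in A}h_a\ge c\|\kappa\|_2^2$.

*Splitting the background.* We use a standard splitting of densities to write $V=V'+\sum_{a\in A}W_a$. Independently declare each $a\in A$ *active* with probability $\pi_a=2^{-|J_a|}(n_a/4kd)^2$.

If $a$ is active, draw $v'|_{J_a}$ uniformly from $[-\gamma/2,\gamma/2]^{J_a}$. Independently draw $z$ uniformly from the sphere of radius $s_a=\gamma/(2^{k+1}n_a)$ in $\mathbb R^{\mathcal B_a}$, and put $W_a=\sum_Bz_BD_B$. The coefficients of $W_a$ are at most $\gamma/2$ in absolute value. So, given that $a$ is active, $v|_{J_a}$ lies in $[-\gamma,\gamma]^{J_a}$ and has density at most $2^{|J_a|}$ relative to the uniform distribution.

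If $a$ is inactive, put $W_a=0$. Since $2^{|J_a|}\pi_a\le1$, we can choose the law of $v'|_{J_a}$ in this case so that $v|_{J_a}$ is uniform overall. Draw all remaining coordinates independently and uniformly. Then $V$ is a random background, and Bayes' rule gives
$$\Pr[a\text{ is active}\mid V]\le2^{|J_a|}\pi_a\le n_a^2.\tag{7}$$

*The gain in free energy.* Let $\beta<\infty$. Condition on $V'$ and on the active set, and add the $W_a$ one at a time. When $W_a$ is added, regard the free energy as a function $f(z)$ on the ball of radius $s_a$. Throughout this ball the background has strength $\gamma$.

At each point of the ball, (3) gives some $B\in\mathcal B_a$ with $\operatorname{Var}D_B\ge\nu_a^2/5$. Its double commutator with the Hamiltonian has norm at most $Cn_a^2$. By Lemma 2.3, the Laplacian of $f$ satisfies
$$-\Delta f=\sum_{B\in\mathcal B_a}\chi(D_B,D_B)\ge ch_a .$$
Thus $f(z)+ch_a\|z\|_2^2/(2|\mathcal B_a|)$ is superharmonic, and the mean of $f$ over the sphere is at most $f(0)-ch_as_a^2$. Since $\pi_as_a^2\ge c\gamma^2$, summing over $a$ gives
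$$\mathbb EF(H+V)\le\mathbb EF(H+V')-c\gamma^2\|\kappa\|_2^2.\tag{8}$$
The constants are uniform in $\beta\ge1$, so (8) also holds at $\beta=\infty$.

*Comparison with the device.* Use $\sigma_V$ as a trial state for $H+V'$ in (2). With (6), this gives
$$\mathbb EF(H+V')\le\mathbb EF(H+V)+\eta N+\sum_{a\in A}\mathbb E|\sigma_V(W_a)| .$$
By (7) and Cauchy–Schwarz,
$$\sum_{a\in A}\mathbb E|\sigma_V(W_a)|\le\sum_{a\in A}n_a^2s_a\,\mathbb E\Big(\sum_{B\in\mathcal B_a}\sigma_V(D_B)^2\Big)^{1/2}\le C\gamma\|\kappa\|_2\sqrt{\mathcal Q(\kappa)} .$$
Together with (8), we get $c\gamma^2\|\kappa\|_2^2\le\eta N+C\gamma\|\kappa\|_2\sqrt{\mathcal Q(\kappa)}$. The claim follows from the arithmetic–geometric mean inequality. ∎

### A.2 Learning algorithm

Draw $T$ backgrounds and measure $S_0$ copies for each, as in Lemma 4.1. Define residuals using the states $\sigma_{V_t}$, and let $\mathcal L=(\sum_a\mathcal L_a^2)^{1/2}$. Output a minimizer $\hat\lambda$ of the estimated loss $\hat{\mathcal L}^2$ over $[-1,1]^M$. This is a convex quadratic program.

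*Proof of Theorem 1.3.* Let $\Delta$ be the supremum of $|\hat{\mathcal L}-\mathcal L|$ over $[-1,1]^M$. Summing the variances of the Pauli estimates gives $\mathbb E\Delta^2\le CN/S_0$. Let $\mathcal Q_T$ be the version of $\mathcal Q$ that averages over the $T$ sampled backgrounds. For $\kappa=\hat\lambda-\lambda$, the triangle inequality and minimality give
$$\sqrt{\mathcal Q_T(\kappa)}\le\mathcal L(\hat\lambda)+\mathcal L(\lambda)\le2\mathcal L(\lambda)+2\Delta .$$
By Lemma A.1, $\mathbb E\mathcal L(\lambda)^2\le C\eta N$.

The form $\mathcal Q_T$ has $O(N)$ possibly nonzero coefficients, each a mean of $T$ bounded independent variables. So $\mathbb E\sup_{[-2,2]^M}|\mathcal Q_T-\mathcal Q|\le CN/\sqrt T$. Proposition A.2 now gives
$$\gamma^2\,\mathbb E\|\hat\lambda-\lambda\|_2^2\le CN\big(\eta+S_0^{-1}+T^{-1/2}\big).$$
Take $S_0=\lceil C(\gamma\varepsilon)^{-2}\rceil$ and $T=\lceil C(\gamma\varepsilon)^{-4}\rceil$. ∎

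**Remark A.3.** For $\eta\le\gamma^2$, the error $\eta/\gamma^2$ cannot be improved. Take $H=y\sum_iZ_i$ with $y\in[1/2,1]$. Changing $y$ to $y'$ rotates each perturbed ground-state spin by $O(\gamma|y-y'|)$. So the ground state for $y$ has excess energy $O(\gamma^2|y-y'|^2N)$ for $y'$. One device is therefore valid for two values with $|y-y'|^2=c\eta/\gamma^2$.

## Appendix B. Algorithm for Hamiltonians of arbitrary degree

We prove Theorem 1.4. Now let $\mathcal P$ be the set of all non-identity Pauli operators supported within the support of some term. At most $4^kd$ of them act on any qubit. Let $\mathcal B_q$ consist of the three single-qubit Pauli operators on qubit $q$.

Write $|K|$ for the largest absolute value of a Pauli coefficient of $K$. Call a quantity *large* if it is at least $(\gamma/2d)^{C}$ for some $C$ depending only on $k$.

**Lemma B.1.** *For $1\le j\le k$ there is a large $t_j$ with the following property. Let $K$ be a real combination of operators in $\mathcal P$ that all act on qubit $q$ and have weight at most $j$. Then for all $\lambda\in[-1,1]^M$ and $\beta\in[1,\infty]$,*
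$$\Pr\Big[\max_{B\in\mathcal B_q}|\langle i[K,B]\rangle_V|<t_j|K|\Big]\le\frac j{4k}.$$

*Proof.* As in Section 3.3, it suffices to treat finite $\beta$. We use induction on $j$. Normalize $|K|=1$ and write $K=\sum_{Q\in\mathcal B_q}Q\otimes K_Q$. Choose $Q$ with $|K_Q|=1$. Then $K_Q=yI+K'$, where $K'$ is a combination of at most $4^kd$ operators in $\mathcal P$, each of weight at most $j-1$.

We claim that $\langle K_Q^2\rangle_V$ is large except with probability $(j-1)/(4k)$. If $\|K'\|\le1/2$, which includes the case $j=1$, then $|y|=1$ and $K_Q^2\succeq I/4$. Otherwise some Pauli component of $K'$ has a large coefficient. Pick a qubit $q'$ in its support, and let $K''$ be the part of $K'$ that acts on $q'$. For $B\in\mathcal B_{q'}$,
$$2\sqrt{\langle K_Q^2\rangle_V}\ge|\langle i[K_Q,B]\rangle_V|=|\langle i[K'',B]\rangle_V| .$$
The induction hypothesis for $K''$ proves the claim.

When $\langle K_Q^2\rangle_V$ is large, Lemma 3.2 with $\Lambda=\{q\}$ shows that one of the three operators $D_B=i[K,B]$ has large variance. Its double commutator with $H+V$ has norm $\mathrm{poly}(d)$. So by Lemma 2.3, its susceptibility is at least a fixed large $z$.

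Each $D_B$ lies in the span of $\mathcal P$, because a commutator with a single-qubit operator does not enlarge supports. Apply Lemma 3.4 with $p=1$ and $\ell\le2\cdot4^kd$ to each of the three. The probability in the statement is at most
$$\frac{j-1}{4k}+\frac{6e\,4^kd\,t_j}{\gamma z}.$$
There is a large $t_j$ for which the second summand is at most $1/(4k)$. ∎

*Proof of Theorem 1.4.* For each qubit $q$, define $\mathcal L_q$ as in Section 4.1, with $\mathcal B_q$ in place of $\mathcal B_a$. It depends only on the coefficients of the at most $d$ terms acting on $q$.

Combine Lemma B.1 for $j=k$ with Lemma 2.4, exactly as in Proposition 4.2(a). With $T=O(d+\log(N/\delta))$ backgrounds, and with probability at least $1-\delta/2$,
$$\mathcal L_q(x)\ge\frac{t_k}{\sqrt2}\max_{a:\,q\in\operatorname{Supp}(E_a)}|x_a-\lambda_a|\qquad\text{for all }q\text{ and }x .$$
Each residual now involves $O(d)$ Pauli operators of weight at most $k$. So the proof of Lemma 4.1 gives $\tau\le t_k\varepsilon/4$ with $\mathrm{poly}(d/\gamma)\,\varepsilon^{-2}\log(N/\delta)$ copies.

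For each $q$, minimize the convex quadratic $\hat{\mathcal L}_q^2$ with all variables in $[-1,1]$. The minimizer has $\mathcal L_q\le2\tau$, so it gives every coefficient at $q$ to within $\varepsilon$. ∎
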